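# Tight sweep and query bounds for the MaxRank bias

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxRank detects link spam through the bias vector of a control problem in which a random surfer may remove hyperlinks for a penalty $\gamma$. Value iteration computes this vector at rate $\alpha$ per sweep of the web graph, where $\alpha$ is the damping factor. We determine the best worst-case rate for randomized algorithms with near-linear memory. We assume a priori costs in $[0,1]$, at least one outlink per page, teleportation to a fixed fraction of the pages, and fixed rational parameters with $0<\gamma<\Gamma:=\alpha/(1-\alpha)$.

If $\gamma\notin(\alpha,\alpha+\alpha^2)$, the infimum of the sup norm errors achievable in a fixed number $p$ of sweeps is exactly $\frac12(\Gamma-\gamma)\min(\alpha,1-\gamma/\Gamma)^{p-1}$. For the other penalties we determine the optimal exponential rate, which has infinitely many plateaus as a function of $\gamma$. The same results hold for estimating the bias of one page with $o(D^p)$ queries, where $D$ bounds the out-degrees.

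## 1. Introduction

Link-based ranking methods such as PageRank [3] give webmasters a reason to manipulate the web graph. TrustRank [12] and AntiTrustRank [15] respond by propagating hand-made labels along hyperlinks. Building on PageRank optimization [5, 9], Fercoq [8] introduced a nonlinear alternative called MaxRank. Its surfer pays for visiting spam pages and may remove links for a penalty. The bias of this control problem measures the "spamicity" of each page. It is computed in [8] by value iteration, which keeps a few numbers per page and reads the graph once per iteration. The reported experiment takes 60 iterations.

Several limits are known for related problems. For general Markov decision processes, Goyal and Grand-Clément [10] showed that first-order methods cannot beat the rate of value iteration. Kearns, Mansour and Ng [14], and recently Belomestny [1], bounded the cost of estimating the value of one state. PageRank has been studied both in graph streams [6] and under local queries [19]. Feigenbaum et al. [7] and Guruswami and Onak [11] proved that exploring a graph in few passes needs superlinear memory. None of these results covers the special actions of MaxRank or the role of its penalty. On that role, [8] shows that no link is removed above a threshold, which equals $\Gamma=\alpha/(1-\alpha)$ for centered costs of range 1.

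In this paper, we show that below this threshold the penalty determines the complexity of the bias. Under the conventions of Section 2, let $E_p$ be the optimal worst-case error after $p$ sweeps, for randomized algorithms with near-linear memory. We prove (Proposition 7) that

$$E_p=\tfrac12(\Gamma-\gamma)\min\Big(\alpha,\,1-\frac{\gamma}{\Gamma}\Big)^{p-1}\qquad\text{if }\gamma\notin(\alpha,\alpha+\alpha^2).$$

In the remaining interval we determine $\lim E_p^{1/p}$ and show that the formula above can fail (Propositions 8 and 9). It follows that the rate of value iteration is optimal if and only if $\gamma\le\alpha$. We obtain the same results for local estimation.

An action that keeps a sizable fraction of the links can be evaluated from a sample. Any other action costs nearly $\gamma$, like an intervention in impulse control. Our algorithm spends its sweeps on the latter actions. Its outer loop is the iterated optimal stopping of Bensoussan and Lions [2], and Proposition 1 adapts the concavity argument of Hanouzet and Joly [13] (see also [17]). The sampling follows the variance reduction idea of Sidford et al. [18] and the recursion of [14]. Our lower bounds build web graphs that embed the set chasing problem of [11], or a hidden leaf as in [14], with the least possible loss of signal.

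As an example, with the parameters of [8] the optimal rate is $7/17$ instead of $0.85$. Eleven sweeps are then necessary and sufficient to match the worst-case guarantee of 60 value iterations.

## 2. The MaxRank algorithm

We recall the model of [8]. Page $i\in[n]$ has an a priori cost $c_i$ and a set $\mathcal F_i$ of $D_i\ge1$ outlinks. Self-links are allowed. Teleportation goes to $N=\lceil\kappa n\rceil$ pages. The parameters $\alpha\in(0,1)$, $\kappa\in(0,1]$ and $\gamma>0$ are fixed rational numbers, and constants may depend on them.

Adding a constant to $c$, or scaling $c$ and $\gamma$ together, acts affinely on the bias. We therefore take $c\in[0,1]^n$ and set

$$M=\frac1{1-\alpha},\qquad \Gamma=\alpha M .$$

We write $e$ for the vector of ones and $\|\cdot\|$ for the sup norm. The *spread* of a family of numbers is its maximum minus its minimum.

An action at page $i$ keeps a set $J\subseteq\mathcal F_i$. It has a penalty $\pi=\gamma(1-|J|/D_i)$ and a click distribution $\nu$. The latter is uniform on $J$ or, if $J=\emptyset$, on $N$ pages chosen by the surfer. The operator

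$$T_i(w)=c_i+\min_{(\pi,\nu)}(\pi+\alpha\nu w)$$

is monotone and $\alpha$-contracting. Its fixed point $v$ is the *bias*, normalized as in [8, Proposition 4]. Since keeping all links is free, $c\le v\le c+\Gamma e\le Me$.

Replacing $\mathcal F_i$ by a nonempty $J$ lowers $\nu w$ by at most $1-|J|/D_i$ times the spread of $w$ on $\mathcal F_i$. Hence

$$\text{if this spread is at most }\gamma/\alpha,\text{ no nonempty }J\text{ is better than }\mathcal F_i. \tag{1}$$

For $\gamma\ge\Gamma$ it is optimal to keep every link. **From now on, $0<\gamma<\Gamma$.**

## 3. Sweeps, queries and set chasing

Algorithms may be randomized. An algorithm has *error* $\epsilon$ if, on every input, its output is within $\epsilon$ of the target with probability at least $9/10$.

**Definition 1.** A *sweep* reads the records $(i,c_i,\mathcal F_i)$ for $i=1,\dots,n$. Costs have $O(\log n)$ bits. We denote by $E_p$ the infimum of the sup norm errors with which $v$ can be output after $p$ sweeps, using $n(\log n)^{O(1)}$ bits of memory.

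**Definition 2.** A *local algorithm* receives $n$, a page $i$ and a bound $D$ on the out-degrees. It may query the cost, the degree or a specified outlink of any page. We denote by $E_p^{\rm loc}$ the infimum of the errors with which $v_i$ can be estimated using $o(D^p)$ queries as $D\to\infty$, uniformly in $n$.

**Definition 3** ([11]). In *set chasing*, player $k\in[p+1]$ holds a map $\psi_k:[n_0]\to2^{[n_0]}$. Put

$$S_0=\psi_{p+1}(1),\qquad S_k=\bigcup_{j\in S_{k-1}}\psi_{p+1-k}(j)\quad(1\le k\le p).$$

In *set chasing intersection*, players $p+2,\dots,2p+2$ hold a second instance. The players speak in increasing order, for $p$ rounds. The last player must then decide whether the two final sets meet.

By [11, Theorem 4], for fixed $p\ge1$, solving this problem with probability $9/10$ requires $\Omega(n_0^{1+1/(2p+2)}/\log^{3/2}n_0)$ bits of communication. We also use the fact that the OR of $k$ bits requires $\Omega(k)$ randomized queries [4].

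Finally, we need a sampling estimate. Let $w^*$ be the quantile function of $w$ under the uniform measure on a finite set $F$, and let $L_q(w)=q^{-1}\int_0^qw^*$. For $q=d/|F|$, this is the mean of the $d$ smallest values. Define $\hat L_q$ in the same way from $s$ independent uniform samples of $F$. For a fixed $w$ of spread at most $S$, with probability at least $1-2\exp(-2s\zeta^2)$,

$$|\hat L_q(w)-L_q(w)|\le S\zeta/q\qquad\text{for all }q\in(0,1]. \tag{2}$$

Indeed, with this probability the two distribution functions differ everywhere by at most $\zeta$ [16]. Their $L^1$ distance, which equals that of the quantile functions, is then at most $S\zeta$.

## 4. An algorithm whose rate depends on the penalty

Fix $\eta\in(0,1/4)$ and let $\gamma'=(1-2\eta)\gamma$. An action is *narrow* if $1\le|J|<\eta D_i$, and *wide* otherwise. Restricting the minimum in $T$ to these two classes gives operators $A$ and $B$, with $A_i=+\infty$ if page $i$ has no narrow action. Let $m(w)$ be the mean of the $N$ smallest entries of $w$. With $L_q$ taken over $\mathcal F_i$,

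$$B_i(w)=c_i+\min\Big\{\gamma+\alpha m(w),\ \min_q\big(\gamma(1-q)+\alpha L_q(w)\big)\Big\}, \tag{3}$$

where $q$ ranges over the multiples of $1/D_i$ in $[\eta,1]$.

Let $\Phi(x)$ be the fixed point of the monotone contraction $w\mapsto\min(A(x),B(w))$. Any $w\ge\min(A(x),B(w))$ satisfies $w\ge\Phi(x)$. Consequently $\Phi$ is monotone and $\alpha$-Lipschitz. Moreover $\Phi(v)=v$, and $c\le\Phi(x)\le c+\Gamma e$ for $x\in[0,M]^n$. We set $u^p=\Phi^p(Me)\ge v$.

**Proposition 1.** *For all $p\ge1$, $\ \|u^p-v\|\le(\Gamma-\gamma')\min(\alpha,1-\gamma'/\Gamma)^{p-1}$.*

*Proof.* Let $\beta=1-\gamma'/\Gamma$. Suppose that $x\in[0,M]^n$ and $v\ge(1-\theta)x$, with $\theta\in[0,1]$. Put $X=\Phi(x)$ and $w=c+(1-\beta\theta)(X-c)$. We show that $w\le v$.

Let $(\pi,\nu)$ attain $T_i(v)$. If it is narrow, then $\pi\ge(1-\beta)\Gamma$ and $X_i-c_i\le\min(\Gamma,\pi+\alpha\nu x)$. Hence

$$v_i-c_i\ge\theta\pi+(1-\theta)(\pi+\alpha\nu x)\ge(1-\beta\theta)(X_i-c_i),$$

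that is, $w_i\le v_i$. If it is wide, then $X_i-c_i\le\pi+\alpha\nu X$. As $(1-\beta\theta)X\le w$, we get $w_i-v_i\le\alpha\nu(w-v)$. So the largest entry of $w-v$ cannot be positive.

Thus $X-v\le\beta\theta\min(X,\Gamma e)$. Induction from $\theta=1$ gives $\|u^p-v\|\le\Gamma\beta^p$. The case $p=1$ and the Lipschitz property also give $\|u^p-v\|\le\Gamma\beta\alpha^{p-1}$. ∎

One sweep suffices to evaluate $\Phi$, with a precision proportional to the current error.

**Algorithm 1** (one sweep, with input $x,\epsilon$ and parameters $\delta,\zeta,s$)

1. For each page $i$, store $c_i$, $A_i(x)$ and $s$ independent uniform samples of $\mathcal F_i$, and perform steps 2 and 3.
2. Cut $[\eta,1]$ into $\lceil1/\zeta\rceil$ equal intervals. In each, retain a multiple $q$ of $1/D_i$, if there is one, that minimizes $\gamma(1-q)+\alpha L_q(x)$.
3. For each retained $q$, let $t$ be the $(qD_i)$th smallest value of $x$ on $\mathcal F_i$. Let $\bar x$ be $x$ truncated to $[t-2\epsilon,t+2\epsilon]$. Store $q$, $t$ and $L_q(x)-L_q(\bar x)$.
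4. After the sweep, define $\hat B$ by (3), using only the retained $q$ and replacing $L_q(w)$ by $\hat L_q(w-x+\bar x)+L_q(x)-L_q(\bar x)$.
5. Solve $\hat X=\min(A(x),\hat B(\hat X))$ in memory. Return $x'=\min(Me,\hat X+\delta\epsilon e/2)$.

**Proposition 2.** *Fix $\eta$ and $\delta>0$. Let $x\in[0,M]^n$ satisfy $v\le x\le v+\epsilon e$, and let $\omega\in(0,1/2)$. For a suitable constant $\zeta$ and $s=O(\log(n/\omega))$, Algorithm 1 stores $O(ns)$ numbers, and with probability at least $1-\omega$,*

$$\Phi(x)\le x'\le\Phi(x)+\delta\epsilon e .$$

*Proof.* The vector $X=\Phi(x)$ does not depend on the samples, and $\|X-x\|\le\epsilon$. The quantile functions of $X$ and $x$ differ by at most $\epsilon$, so $q\mapsto L_q(X)-L_q(x)$ is $(2\epsilon/\eta)$-Lipschitz on $[\eta,1]$. Step 2 therefore changes $B_i(X)$ by at most $2\epsilon\zeta/\eta$.

Fix a retained $q$. For $\|w-x\|\le\epsilon$, write $\bar w=w-x+\bar x$. We use the standard formula

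$$L_q(w)=\max_\tau\Big(\tau-\frac1{qD_i}\sum_{j\in\mathcal F_i}(\tau-w_j)_+\Big),$$

in which the $(qD_i)$th smallest value attains the maximum. For both $w$ and $\bar w$, that value lies in $[t-\epsilon,t+\epsilon]$. For $\tau$ in this interval,

$$(\tau-w_j)_+-(\tau-\bar w_j)_+=(t-2\epsilon-x_j)_+ ,$$

as one checks for $x_j$ below, inside and above the truncation interval. Hence $L_q(w)-L_q(\bar w)$ does not depend on $w$, and equals $L_q(x)-L_q(\bar x)$.

The spread of $\bar X$ is at most $6\epsilon$. By (2) and a union bound, $\|\hat B(X)-B(X)\|\le8\epsilon\zeta/\eta$ with probability at least $1-\omega$. Since $\hat B$ is $\alpha$-contracting, $\|\hat X-X\|\le8M\epsilon\zeta/\eta$. Take $\zeta=\delta\eta/(32M)$. This error is then at most $\delta\epsilon/4$, which leaves $\delta\epsilon/4$ for rounding and for solving step 5 by iteration. ∎

Start from $x^0=Me$ and run $p$ sweeps with $\epsilon=M$ and $\omega=1/(10p)$. With probability $9/10$, the result satisfies $u^p\le x^p\le u^p+\delta M^2e$. For fixed $p$, the memory is $O(n\log^2n)$ bits. Subtracting half the bound of Proposition 1 from every entry, and taking $\eta$ and $\delta$ arbitrarily small, gives

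$$E_p\le\tfrac12(\Gamma-\gamma)\min(\alpha,1-\gamma/\Gamma)^{p-1}. \tag{4}$$

To treat all $p$ with the same constants, and to improve the rate in Section 6, we use the following certificate.

**Definition 4.** A *gauge of rate $\rho$* is a pair $f,h$ of continuous, nonnegative, nondecreasing functions on $[0,M]$, positive on $(0,M]$, such that $h$ is concave and

$$f\le h,\qquad \alpha h(x)\le f(\alpha x),\qquad \alpha f(x)\le\rho f(\gamma+\alpha x)\ \text{ whenever }\gamma+\alpha x\le\Gamma .$$

For instance, $f=h=1$ has rate $\alpha$, and $f(x)=h(x)=x$ has rate $1-\gamma/\Gamma$.

**Proposition 3.** *Suppose that a gauge of rate $\rho$ exists, and let $\rho<\rho'<1$. There are $\eta$ and $C$ such that $\|u^p-v\|\le CM\rho'^p$ for all graphs and all $p$. The same error is achieved in $p$ sweeps with $O(n\log(np))$ numbers of $O(p+\log n)$ bits. The constants do not depend on $p$.*

*Proof.* Choose actions $(\pi_i,\nu_i)$ attaining $T(v)$, and call a page narrow or wide according to its action. For $d\in\mathbb R^n$, let $Qd$ be the solution $w$ of

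$$w_i=\alpha\nu_id\quad(i\text{ narrow}),\qquad w_i=\alpha\nu_iw\quad(i\text{ wide}).$$

The matrix $Q$ is nonnegative, and any $w$ satisfying these relations with $\ge$ dominates $Qd$. The corresponding property of $\Phi$ gives $\Phi(v+d)\le v+Qd$.

Let a narrow page $i$ keep $J$, and let $j\in J$. Then $\alpha(v_j-\nu_iv)\le\gamma(|J|-1)/D_i\le\gamma\eta$. This is trivial if $|J|=1$, and otherwise expresses that dropping $j$ does not help. Since $\pi_i\ge(1-\eta)\gamma$,

$$\gamma'+\alpha v_j\le v_i-c_i\le\min(v_i,\Gamma).$$

Put $\lambda=(\Gamma-\gamma)/(\Gamma-\gamma')$. The number $z=\gamma+\alpha\lambda v_j$ lies in $[\gamma,\Gamma]$ and satisfies $z\le\lambda v_i+\gamma-\lambda\gamma'$.

Fix $\rho_1\in(\rho,\rho')$. As $\eta\to0$, we have $\gamma-\lambda\gamma'\to0$. By uniform continuity and positivity of $f$, a small $\eta$, independent of the graph, ensures

$$\alpha f(\lambda v_j)\le\rho f(z)\le\rho_1f(\lambda v_i).$$

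So the vector $\phi_i=f(\lambda v_i)$ satisfies $\alpha\nu_i\phi\le\rho_1\phi_i$ and $\phi_i\ge f(\lambda\gamma')$ at narrow pages. At every page, Jensen's inequality gives

$$\alpha\nu_i\phi\le\alpha h(\lambda\nu_iv)\le f(\lambda\alpha\nu_iv)\le\phi_i .$$

Hence $Q\phi\le\rho_1\phi$ and $Qe\le\phi/f(\lambda\gamma')$. It follows that $\|Q^k\|\le C\rho_1^k$ for all $k\ge0$, with $C$ independent of the graph. This proves the first claim.

For the second, take $\delta=(\rho'-\rho_1)/C$ and $\omega=1/(10p)$, and run sweep $k+1$ with $\epsilon_k=CM\rho'^k$. If the first $k$ sweeps succeed, induction gives $x^k\ge v$ and

$$\|x^k-v\|\le CM\rho_1^k+C\delta\sum_{j<k}\rho_1^{k-1-j}\epsilon_j=\epsilon_k .$$

All numbers are needed only to within a constant multiple of $\epsilon_k$. ∎

**Proposition 4.** *For fixed $p$, $\eta$ and $\delta>0$, a local algorithm estimates $u_i^p$ with error $\delta$ using $D^{p-1}(\log D)^{O(1)}$ queries. In particular, (4) also holds for $E_p^{\rm loc}$.*

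*Proof.* Fix a horizon $t_0$. Set $w^0=w^{k,0}=Me$ and

$$w^{k,t+1}=\min\big(A(w^{k-1}),B(w^{k,t})\big),\qquad w^k=w^{k,t_0}.$$

Then $\|w^p-u^p\|\le M^2\alpha^{t_0}$.

To estimate $w_i^{k,t+1}$, draw $s$ outlinks of $i$ and $s$ pages of $[n]$. Estimate $w^{k,t}$ there recursively, and use the empirical versions of $L_q$ and $m$ in (3). If $k\ge2$, evaluate $A_i$ from recursive estimates of $w^{k-1}$ on all of $\mathcal F_i$. If $k=1$, this term depends only on $c_i$ and $D_i$.

A branch of the recursion has at most $pt_0$ steps, of which at most $p-1$ scan a whole list. So there are at most $(2s+2)^{pt_0}D^{p-1}$ calls, each accounting for $O(1)$ queries. For fixed $\zeta$, take $s=O(\log D)$ large enough. With probability $9/10$, (2) then holds in every call for the exact vector $w^{k,t}$. By contraction, all errors are at most $M^2\zeta/\min(\eta,\kappa)$. It remains to take $t_0$ large and $\zeta$ small. ∎

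## 5. Matching lower bounds

We describe the hard graphs by acyclic circuits with three kinds of gates:

- A *constant* has a value in $[0,M]$.
- A *choice gate* has at least one input and computes $\min(\Gamma,\gamma+\alpha\min_jx_j)$.
- A *mean gate* has at most four inputs and computes $\alpha\sum_j\nu_jx_j$, for a probability vector $\nu$.

A mean gate is *valid* if its inputs have spread at most $\gamma/\alpha$. This condition prevents the surfer from removing the links that carry the signal.

**Proposition 5.** *Consider a circuit with $G$ gates, whose mean gates are valid and whose choice gates have at most $\ell$ inputs. Let $K$ be a power of 2 and $n\ge K(G+\ell)\Gamma/(\kappa\gamma)$. There is a web graph on $n$ pages, with out-degrees at most $(K+1)\ell$, in which every gate is represented by $K$ pages whose bias is within $4M^2/K$ of its value. The records of these pages depend only on the description of that gate. If all constants are $0$ or $M$, all costs are $0$ or $1$.*

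*Proof.* The $n-KG$ remaining pages are spam pages, with cost 1 and a single self-link. The gate pages are as follows.

- A page for a constant $x$ has a single self-link and cost $(1-\alpha)x$, rounded to the nearest multiple of $1/K$.
- A page for a mean gate has cost 0 and $K$ links. Of these, $K_j$ go to pages of input $j$, where $|K_j-K\nu_j|\le1$.
- A page for a choice gate has cost 0. It links to one page of each input and to $K\ell$ spam pages.

Let $w$ equal the gate values on gate pages and $M$ on spam pages. By contraction, it suffices to show that $\|T(w)-w\|\le4M/K$.

We have $\gamma+\alpha m(w)\ge\gamma+\Gamma(1-KG/N)\ge\Gamma$, so the action $J=\emptyset$ can be ignored. The claim follows at spam pages and constants. It follows from (1) at mean gates.

Consider a choice page $i$ whose smallest input is $x$. Keeping all links, or only the best one, shows that $T_i(w)\le w_i$. For a nonempty $J$, let $q=|J|/D_i$, and let $\sigma$ be the proportion of gate pages in $J$. Then $q\sigma\le1/K$, and the value of $J$ is at least

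$$\gamma(1-q)+\alpha\big(\sigma x+(1-\sigma)M\big)=\sigma(\gamma+\alpha x)+(1-\sigma)\Gamma+\gamma(1-q-\sigma).$$

As $1-q-\sigma\ge-q\sigma$, this is at least $w_i-\gamma/K$. ∎

**Definition 5.** Fix a finite set of *types*. A *relay* is a nonnegative square matrix indexed by types, together with a circuit of wires and mean gates that computes it. A *chain of depth $p$* consists of relays $H_1,\dots,H_p$ and vectors $a^0\le b^0$ with entries in $[0,M]$. These vectors evolve by

$$a^k=\min(\Gamma e,\gamma e+\alpha H_ka^{k-1}),\qquad b^k=\min(\Gamma e,\gamma e+\alpha H_kb^{k-1}).$$

The mean gates of $H_k$ must be valid on both $a^{k-1}$ and $b^{k-1}$. The *gap* of the chain is $\|b^p-a^p\|$.

**Proposition 6.** *Fix a chain of depth $p$ with gap $g$, and let $\epsilon<g/2$. Achieving error $\epsilon$ in $p$ sweeps requires $\Omega(n^{1+1/(2p+2)}/\log^{3/2}n)$ bits of memory. Achieving it locally requires $\Omega(D^p)$ queries.*

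*Proof.* Fix $K$ with $\epsilon+4M^2/K<g/2$. For an instance of set chasing, build layers $0,\dots,p$, each with nodes $0,1,\dots,n_0$. A node contains one gate of each type.

Node $j$ of layer 0 holds the constants $a^0$ if $j\in S_0$, and $b^0$ otherwise. Every node of layer $k-1$ feeds its own copy of $H_k$. In node $i$ of layer $k$, the gate of type $\tau$ is a choice gate. It reads output $\tau$ of the relay of node 0, and of the relay of every node $j$ with $i\in\psi_{p+1-k}(j)$.

Relays are monotone. By induction, node $i$ of layer $k$ has value $a^k$ if $i\in S_k$, and $b^k$ otherwise. In particular, all mean gates are valid.

Apply Proposition 5 to the union of the circuits for the two instances, with $n=\Theta(n_0)$. An $\epsilon$-approximation of the bias reveals both final sets. The record of a page in a node of layer $k$ depends only on the map $\psi_{p+1-k}$ of its instance. The other records do not depend on the input, and we give them to the last player. Number the pages in the order of the players who know them. The players can then simulate $p$ sweeps in $p$ rounds, by passing on the memory at most $2p(p+1)$ times. The bound of [11] gives the first claim.

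For the second, connect the nodes in the same way along a complete $\ell$-ary tree of depth $p$, with $\ell=\lfloor D/(K+1)\rfloor$. Each leaf holds $a^0$ or $b^0$, according to one bit. The root has value $a^p$ if some leaf holds $a^0$, and $b^p$ otherwise. Estimating its bias at a type that attains the gap therefore computes the OR of $\ell^p$ bits. Each query depends on at most one of these bits. ∎

We shall need an *attenuator*. Any $\sigma\in(0,1]$ is a convex combination of $\alpha^k$ and $\alpha^{k+1}$ for some $k\ge0$. Mean gates with one input produce $\alpha^kx$ and $\alpha^{k+1}x$ from $x$. One more mean gate then produces $\alpha\sigma x$, and its inputs have spread at most $(1-\alpha)x$.

**Proposition 7.** *If $\gamma\le\alpha$ or $\gamma\ge\alpha+\alpha^2$, then for every $p\ge1$,*

$$E_p=E_p^{\rm loc}=\tfrac12(\Gamma-\gamma)\min(\alpha,1-\gamma/\Gamma)^{p-1}.$$

*Any fixed larger error is achievable with $O(n\log^2n)$ bits in $p$ sweeps, or with $D^{p-1}(\log D)^{O(1)}$ queries. Any fixed smaller error requires the resources of Proposition 6, even for costs in $\{0,1\}$.*

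*Proof.* The upper bounds are (4) and Proposition 4. For the lower bounds, take one type, with $a^0=0$, $b^0=M$ and $H_1=1$. Then $a^1=\gamma$ and $b^1=\Gamma$.

If $\gamma\le\alpha$, take $H_k=1$ for all $k$. Since $\gamma+\alpha\Gamma\le\Gamma$, each further step multiplies the gap by $\alpha$.

If $\gamma\ge\alpha+\alpha^2$, then $\beta=1-\gamma/\Gamma\le\alpha^2$. For $k\ge2$, let $H_k=\beta/\alpha$ be an attenuator. It is valid on $[0,\Gamma]$, because $(1-\alpha)\Gamma=\alpha\le\gamma/\alpha$. Since $\gamma+\beta\Gamma=\Gamma$, each further step multiplies the gap by $\beta$. ∎

## 6. Intermediate penalties

Assume that $\alpha<\gamma<\alpha+\alpha^2$. A long run of choice gates now saturates at $\Gamma$, while an attenuator after every gate loses too much. The best chains combine runs of different lengths.

One mean gate followed by $t$ unsaturated choice gates computes

$$R_t(x)=\gamma(1+\alpha+\dots+\alpha^{t-1})+\alpha^{t+1}x .$$

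For $x\le M$,

$$R_{t+1}(x)-R_t(x)=\alpha^t\big(\gamma-\alpha(1-\alpha)x\big)>0. \tag{5}$$

Thus the numbers $\xi_t=R_t^{-1}(\Gamma)$ decrease from $\xi_0=M$. They are eventually negative, and $\xi_1>\Gamma$. Let $r\ge1$ be the largest index with $\xi_r\ge\Gamma$. Put $y_0=\Gamma$ and $y_{j+1}=R_r(y_j)$. Then

$$\gamma\le y_j\le\Gamma,\qquad y_j-y_{j+1}=\alpha^{(r+1)j}(y_0-y_1)\ge0 .$$

For a candidate rate $z\in[\alpha^{1+1/r},\alpha]$, put $\mu_t=\alpha^{t+1}z^{-t}$, so that $\mu_r\le1$. For $x\in[0,\Gamma]$, define

$$h_z(x)=\sup\Big\{\sum_j\sigma_j\mu_r^j\ :\ \sigma_j\ge0,\ \sum_j\sigma_j\le1,\ \sum_j\sigma_jy_j=x\Big\},$$

where $\sigma$ has finite support. Extend $h_z$ by 0 on the left and by 1 on the right. On $[0,\Gamma]$, it is concave and satisfies $x/\Gamma\le h_z(x)\le\min(1,x/\gamma)$. Hence it is continuous and nondecreasing, and it is concave on $[0,\infty)$.

Let $\rho$ be the least $z\in[\alpha^{1+1/r},\alpha]$ such that

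$$\mu_t\,h_z(\xi_t)\le1\qquad\text{for all }t>r. \tag{6}$$

It exists because $z=\alpha$ qualifies and the left-hand sides are lower semicontinuous in $z$. Only the finitely many $t$ with $\xi_t>0$ matter.

**Proposition 8.** *For $\alpha<\gamma<\alpha+\alpha^2$, there is a gauge of rate $\rho$, and*

$$\lim_{p\to\infty}E_p^{1/p}=\lim_{p\to\infty}(E_p^{\rm loc})^{1/p}=\rho .$$

*Proof. Upper bound.* Take $z=\rho$ and $h=h_\rho$. We claim that

$$\mu_th(x)\le h(R_t(x))\qquad(t\ge0,\ 0\le x\le\xi_t). \tag{7}$$

For $t=0$, this holds for all $x\ge0$ by concavity.

For $t=r$ and $x\le\Gamma$, shift $\sigma$ by one index. This multiplies the objective by $\mu_r$, and $\sum_j\sigma_jy_{j+1}\le R_r(x)$. Monotonicity gives (7), and extends it to all $x\ge0$.

For $0<t<r$, consider the points $(R_k(x),\mu_kh(x))$ with $0\le k\le r$. Their horizontal increments are positive and decreasing, by (5). Their vertical increments are nonnegative and nondecreasing, since $\rho\le\alpha$. So these points lie on or below the chord joining the first to the last. By the two previous cases and concavity, that chord lies on or below the graph of $h$.

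For $t>r$, we have $\xi_t<\Gamma$ and $\Gamma-R_t(x)=\alpha^{t+1}(\xi_t-x)$, whence $R_t(x)\ge x$. Comparing the slopes of $h$ on $[R_t(x),\Gamma]$ and on $[x,\xi_t]$, and then using (6),

$$1-h(R_t(x))\le\alpha^{t+1}\big(h(\xi_t)-h(x)\big)\le\mu_t\big(h(\xi_t)-h(x)\big)\le1-\mu_th(x).$$

This proves (7). Now set

$$f(x)=\max_{t\ge0}\ \mu_t\,h\big(R_t^{-1}(\min(x,\Gamma))\big).$$

Only finitely many terms can be nonzero, so $f$ is continuous and nondecreasing. By (7), $f\le h$. The term $t=0$ gives positivity and $f(\alpha x)\ge\alpha h(x)$. If $\gamma+\alpha x\le\Gamma$, then $x\le\Gamma$ and $R_{t+1}^{-1}(\gamma+\alpha x)=R_t^{-1}(x)$, so $\rho f(\gamma+\alpha x)\ge\alpha f(x)$. Thus $(f,h)$ is a gauge, and Propositions 3 and 4 give the upper bounds.

*Lower bound.* First take one type, with $a^0=0$ and $b^0=M$. Let $H_k=\alpha$ for $k=2,r+2,2r+2,\dots$, and $H_k=1$ otherwise. Then $b^{1+jr+k}=R_k(y_j)\le\Gamma$ for $1\le k\le r$, and the gap is

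$$(\Gamma-\gamma)\,\alpha^{p-1+\lceil(p-1)/r\rceil}.$$

By Proposition 6, this settles the case $\rho=\alpha^{1+1/r}$.

Otherwise let $\alpha^{1+1/r}\le z<\rho$. Since (6) fails, there are $t>r$ and an admissible $\sigma$ with

$$\sum_j\sigma_jy_j=\xi_t,\qquad \mu_t\sum_j\sigma_j\mu_r^j>1 .$$

We may assume that $\sigma$ is supported on two consecutive indices $j,j+1$. If $y_1=y_0$, move all the mass to index 0. If not, the broken line through the points $(y_i,\mu_r^i)$ is concave, because its slopes $(1-\mu_r)z^{-ri}/(y_0-y_1)$ are nondecreasing in $i$. We then apply Jensen's inequality, preserving the mass and the mean of $\sigma$.

Take the types $1-t,\dots,(j+1)r$, and use at every step the relay

$$(Hx)_\tau=\begin{cases}\alpha(\sigma_jx_{jr}+\sigma_{j+1}x_{(j+1)r})&\text{if }\tau=1-t,\\ \alpha x_{\tau-1}&\text{if }\tau\in\{1,r+1,\dots,jr+1\},\\ x_{\tau-1}&\text{otherwise.}\end{cases}$$

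Define $b_{k-t}=R_k(\xi_t)$ for $1\le k\le t$, and $b_{ir+k}=R_k(y_i)$ for $0\le i\le j$ and $1\le k\le r$. These entries lie in $[\gamma,\Gamma]$, and $b=\gamma e+\alpha Hb$.

As in the attenuator, the first row of $H$ is a mean gate. Its inputs are $\alpha^k$ and $\alpha^{k+1}$ times $x_{jr}$ and $x_{(j+1)r}$, for some $k\ge0$. At $x=b$, their spread is at most

$$y_j-\alpha y_{j+1}=(1-\alpha)y_j+\alpha(y_j-y_{j+1})\le y_0-\alpha y_1<\gamma ,$$

where the last inequality is $R_{r+1}(\Gamma)>\Gamma$. Hence $H$ is valid in a neighborhood of $b$.

Define a positive vector $d$ by $d_{1-t}=1$ and $zd_\tau=\alpha(Hd)_\tau$ for $\tau>1-t$. Then $d_{ir}=(\alpha/z)^{t-1}\mu_r^i$ for $0\le i\le j+1$, and

$$\alpha(Hd)_{1-t}=z\mu_t(\sigma_j\mu_r^j+\sigma_{j+1}\mu_r^{j+1})>z .$$

Thus $\alpha Hd\ge zd$. Start from $b^0=b$ and $a^0=b-\theta d$, so that $a^k=b-\theta(\alpha H)^kd$. As $\|H\|\le1$, one small $\theta>0$ makes this chain valid at all depths. Its gap is at least $\theta z^p$. Apply Proposition 6 and let $z$ increase to $\rho$. ∎

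The next proposition shows that the formula of Proposition 7 does not extend to this interval.

**Proposition 9.** *For $r\ge2$, let $\gamma_r=\alpha(1-\alpha^{r+1})/(1-\alpha^r)$. On an interval of penalties of positive length ending at $\gamma_r$,*

$$\rho=\alpha^{1+1/r}<\min(\alpha,1-\gamma/\Gamma).$$

*Proof.* The numbers $\gamma_r$ lie in $(\alpha,\alpha+\alpha^2)$. At $\gamma=\gamma_r$, we have $\xi_r=\Gamma$ and $y_j=\Gamma$ for all $j$. Put $g_t=\alpha^{t+1}\xi_t/\Gamma$, so that $g_0=1$, $g_1=1-\gamma/\Gamma$ and $g_r=\alpha^{r+1}$.

As long as $g_t>0$, the ratios $g_{t+1}/g_t=1-\gamma/(\alpha\xi_t)$ strictly decrease, and hence so does $g_t^{1/t}$. For $z=\alpha^{1+1/r}$, this gives $z<1-\gamma/\Gamma$, and $\mu_t\xi_t/\Gamma=g_tz^{-t}<1$ for all $t>r$.

If $\gamma$ decreases slightly, $r$ is unchanged, $\inf_jy_j$ stays close to $\Gamma$, and the number of positive $\xi_t$ stays bounded. Since $h_z(x)\le x/\inf_jy_j$ for $x\ge0$, condition (6) and the inequality $z<1-\gamma/\Gamma$ persist. ∎

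## 7. Consequences for spam detection

The experiment in [8] uses $\alpha=0.85$, $\gamma=4$, $\kappa=0.89$ and costs between $-0.2$ and $1$. The normalized penalty $10/3$ exceeds $\alpha+\alpha^2$, so Proposition 7 applies. In the original units, $\Gamma=6.8$ and

$$E_p=1.4\cdot(7/17)^{p-1}.$$

Value iteration, started from the middle of the range of the bias, has worst-case error $4\cdot0.85^p$.

| Sweeps $p$ | 1 | 2 | 3 | 5 | 10 | 11 |
|---|---|---|---|---|---|---|
| Value iteration | 3.4 | 2.9 | 2.5 | 1.8 | 0.79 | 0.67 |
| Optimal error | 1.4 | 0.58 | 0.24 | 0.040 | $4.8\cdot10^{-4}$ | $2.0\cdot10^{-4}$ |

Sixty value iterations guarantee an error of about $2.3\cdot10^{-4}$. With near-linear memory, eleven sweeps can match this guarantee and ten cannot. Likewise, estimating the spamicity of one page to within $0.3$ takes $D^{2+o(1)}$ queries in the worst case.

These are asymptotic results, and we have run no experiments. The constants in Algorithm 1 are large, and the hard graphs have high degrees and many pages of maximal cost. Our bounds concern the bias, and not the invariant measure used for demotion. We leave open the optimal rate of deterministic algorithms when $\gamma>\alpha$.
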